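# A SHORT CONSISTENCY PROOF FOR IMPROVED SUBSPACE DOA ESTIMATION WITH DETERMINISTIC SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper deals with the noise subspace estimator introduced by Vallet, Loubaton and Mestre for deterministic sources, $M$ antennas and a comparable number $N>M$ of snapshots. Its consistency is usually derived from a detailed description of the asymptotic eigenvalue distribution of the sample covariance matrix. We give a self-contained proof which never constructs this distribution. We keep the original hypothesis that the noise and signal clusters are separated, by a gap that does not close as $N$ grows. For complex Gaussian noise, this alone gives almost sure consistency. For other i.i.d. noise of finite variance, we assume, as those authors do, that the sample eigenvalues separate accordingly. Consistency then holds in probability, and almost surely if the noise comes from a fixed array with finite fourth moment. The number of sources and their powers may grow with $N$.

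***Index Terms*—** DoA, MUSIC, Information plus Noise Model, Subordination

## 1. INTRODUCTION

When an array has about as many antennas as snapshots, the MUSIC localization function is estimated with a bias that does not vanish. Mestre and Lagunas [2] corrected this bias for temporally independent sources. Vallet, Loubaton and Mestre [1, Theorem 2] then treated deterministic sources, subject to a conjecture on the separation of the sample eigenvalues.

The closest earlier work is their journal paper [5], which gives a complete proof for Gaussian noise and signal matrices of bounded norm. It starts from the asymptotic eigenvalue distribution of [3] and from the boundary behaviour of its Stieltjes transform [4]. It then describes the support of this distribution, locates the sample eigenvalues, approximates the resolvent by a deterministic matrix, and uses the distribution to build a contour. The same framework underlies the uniform consistency result of [6] and the non-Gaussian resolvent estimates of [7]. General separation theorems are given in [8, 9], and the method of [10] concerns a fixed number of sources.

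Our argument needs none of these results. The estimator is a contour integral. We show that its integrand is, up to a vanishing error, a combination of the logarithmic derivatives of $\lambda_k-\hat w$, where the $\lambda_k$ are the noiseless eigenvalues and $\hat w$ is an *empirical* function. The integral is therefore determined by the value of $\hat w$ at a single point, which the Cauchy–Schwarz inequality identifies. For Gaussian noise, the same estimates give the part of the conjecture that is needed, and the only probabilistic tools are Gaussian integration by parts and Gaussian concentration. For other noise, eigenvalue separation remains a hypothesis, as in [1].

Section 2 sets out the model and the hypotheses. Section 3 studies the resolvent, and section 4 states and proves the theorem. Section 5 is needed only for non-Gaussian noise.

## 2. THE ESTIMATION PROBLEM

We observe the $M\times N$ matrix $\mathbf Y=\mathbf{AS}+\mathbf V$, where $\mathbf{AS}$ is deterministic of rank $K$, and $1\le K<M<N$. As $N\to\infty$, the ratio $c=M/N$ tends to a positive limit, and $K$ may depend on $N$. Put
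$$\mathbf B=\frac{\mathbf{AS}}{\sqrt N},\qquad \mathbf W=\frac{\mathbf V}{\sqrt N},\qquad \mathbf R=\mathbf{BB}^H,\qquad \hat{\mathbf R}=(\mathbf B+\mathbf W)(\mathbf B+\mathbf W)^H .$$
No bound on $\|\mathbf B\|$ is imposed. The eigenvalues of $\mathbf R$ and $\hat{\mathbf R}$, in increasing order, are $\lambda_k$ and $\hat\lambda_k$, and the $\hat{\mathbf e}_k$ are corresponding orthonormal eigenvectors of $\hat{\mathbf R}$. The quantity to be estimated is $\eta=\mathbf b^H\mathbf\Pi\mathbf b$, where $\mathbf\Pi$ is the orthogonal projector on $\ker\mathbf R$ and $\mathbf b$ is deterministic with bounded norm. We may take $\|\mathbf b\|=1$.

As in [3], to which [1] refers for its technical hypotheses, the entries of $\mathbf V$ are i.i.d. with a fixed centred law of variance $\sigma^2$. We single out two cases.

- **(G)** The entries are circular complex Gaussian.
- **(F)** They have a finite fourth moment, and $\mathbf V$ is the upper left corner of one infinite i.i.d. array.

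Define
$$f(w)=\tfrac1N\mathrm{Tr}(\mathbf{BB}^H-w)^{-1},\qquad \tilde f(w)=\tfrac1N\mathrm{Tr}(\mathbf B^H\mathbf B-w)^{-1}=f(w)-\tfrac{1-c}{w},$$
$$h=1-\sigma^2f,\qquad \tilde h=1-\sigma^2\tilde f,\qquad \phi(w)=wh\tilde h=wh^2+\sigma^2(1-c)h .$$

**Assumption 1** *There is a fixed compact interval $\mathcal J\subset(0,\infty)$, of length $|\mathcal J|>0$, with the following property. For all large $N$, $\mathcal J=\phi(\mathcal I)$ for an interval $\mathcal I\subset(0,\lambda_{M-K+1})$ on which $h>0$ and $\phi'\ge0$.*

This is the condition of [1] that the eigenvalue $0$ be separated from the others. Indeed, that condition places in $(0,\lambda_{M-K+1})$ two consecutive extrema $w_1^+<w_2^-$ of $\phi$. Between them $h>0$, and $\phi$ increases from the cluster edge $x_1^+$ to the cluster edge $x_2^-$. As in [5] and [6, Assumption A-6], we understand separation to be uniform, so that $(x_1^+,x_2^-)$ contains a fixed interval $\mathcal J$.

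The theorem of [1] also assumes Conjecture 1 of that paper, which implies the following.

**Assumption 2** *Almost surely, for all large $N$, $\hat\lambda_{M-K}\le\min\mathcal J$ and $\hat\lambda_{M-K+1}\ge\max\mathcal J$.*

Assumption 1 is in force throughout. Assumption 2 is not used in case (G). The letter $C$ denotes positive constants independent of $N$.

## 3. THE RESOLVENT AND THE SPECTRAL GAP OF MATRIX $\hat{\mathbf R}$

We first choose the point near which the analysis takes place.

**Lemma 1** *There is a constant $\delta>0$ such that, for large $N$, some $r\in\mathcal I$ has $\phi(r)$ in the middle third of $\mathcal J$ and satisfies*
$$\delta\le r\le\min(1/\delta,\ \lambda_{M-K+1}-\delta),\qquad \delta\le h(r)\le2,\qquad \phi'(r)\ge\delta. \tag{1}$$
*The inequalities (1) persist, with the same $r$, if $\sigma$ is decreased.*

*Proof:* Let $q_1=\frac{\sigma^2}N\sum_k\lambda_k/(\lambda_k-w)^2$ and $q_2=\sigma^2wf'(w)$. Both are nonnegative on $\mathcal I$. We have $h=1-q_1+q_2$ and
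$$\phi'=h\,(1-q_1-q_2)-\sigma^4(1-c)f'=(1-q_1)^2-q_2^2-\sigma^4(1-c)f'. \tag{2}$$
On $\mathcal I$ this forces $q_1+q_2\le1$, so $h\le2$ and $\phi'\le\min(1,h^2)$. By Cauchy–Schwarz, $f^2\le f'$, whence $w(\sigma^2f)^2\le\sigma^2$. Thus $\sqrt\phi\ge\sqrt w\,h\ge\sqrt w-\sigma$, and $\mathcal I\subset(0,C]$.

The mean value theorem now gives $r$ with $\phi(r)$ in the middle third of $\mathcal J$ and $h(r)^2\ge\phi'(r)\ge1/C$. Since $\phi'\le1$, this point is at least $|\mathcal J|/3$ away from both ends of $\mathcal I$. Finally, decreasing $\sigma$ increases the last expression in (2) and moves $h(r)$ towards $1$. ∎

We write $t=\phi(r)$ and $x=\sqrt t$, and note that $\delta^3\le t\le C$.

Next we pass to Hermitian matrices of size $M+N$. For $\zeta$ in the upper half plane $\mathbb C^+$, put $y=\mathrm{Im}\,\zeta$ and
$$\mathbf L=\begin{pmatrix}0&\mathbf B\\ \mathbf B^H&0\end{pmatrix},\qquad \mathbf X=\begin{pmatrix}0&\mathbf W\\ \mathbf W^H&0\end{pmatrix},\qquad \mathbf G=(\mathbf L+\mathbf X-\zeta)^{-1}.$$
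For a matrix $\mathbf Z$ with diagonal blocks $\mathbf Z_{11},\mathbf Z_{22}$, let
$$\Gamma[\mathbf Z]=\tfrac1N\,\mathrm{diag}\big((\mathrm{Tr}\,\mathbf Z_{22})\mathbf I_M,\ (\mathrm{Tr}\,\mathbf Z_{11})\mathbf I_N\big).$$
This map preserves positivity, and $\|\Gamma[\mathbf Z]\|\le\|\mathbf Z\|$.

The letter $\mathbf\Omega$ always denotes a matrix $\mathrm{diag}(\alpha\mathbf I_M,\beta\mathbf I_N)$, and $\mathbf T(\mathbf\Omega)=(\mathbf L-\mathbf\Omega)^{-1}$. If $\mathrm{Im}\,\mathbf\Omega\ge y$, then $\|\mathbf T(\mathbf\Omega)\|\le1/y$. Block inversion gives
$$\mathbf T(\mathbf\Omega)_{11}=\beta(\mathbf R-\alpha\beta)^{-1},\qquad \Gamma[\mathbf T(\mathbf\Omega)]=\mathrm{diag}\big(\alpha\tilde f(\alpha\beta)\mathbf I_M,\ \beta f(\alpha\beta)\mathbf I_N\big). \tag{3}$$

The next lemma solves the equation $\mathbf\Omega=\zeta+\sigma^2\Gamma[\mathbf T(\mathbf\Omega)]$ near $x$, and shows that approximate solutions are close to this solution.

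**Lemma 2** *On a disc $\mathcal D=\{|\zeta-x|<\rho\}$ there are holomorphic functions $\alpha_0,\beta_0$, real on the real axis, with moduli at most $C$ and real parts at least $1/C$, such that:*

*(i) $\beta_0(x)=x/h(r)$, and $w_0=\alpha_0\beta_0$ satisfies $w_0(x)=r$ and $|w_0-r|\le\delta/4$;*

*(ii) if $\zeta\in\mathcal D\cap\mathbb C^+$, $\mathrm{Im}\,\mathbf\Omega\ge y$, and $\mathbf E=\mathbf\Omega-\zeta-\sigma^2\Gamma[\mathbf T(\mathbf\Omega)]$ has norm at most $y/C$, then*
$$\|\mathbf\Omega-\mathbf\Omega_0(\zeta)\|\le C\|\mathbf E\|,\qquad\text{where }\mathbf\Omega_0=\mathrm{diag}(\alpha_0\mathbf I_M,\beta_0\mathbf I_N).$$

*The constants $\rho,C>0$ are independent of $N$, and remain valid if $\sigma$ is decreased with $r$ fixed.*

*Proof:* The functions $f,\tilde f,\phi$ are holomorphic and bounded by $C$ for $|w-r|\le\delta/2$. By (1) and the inverse function theorem, $\phi(w)=\zeta^2$ has a holomorphic solution $w_0(\zeta)$ on a disc of constant radius about $x$, with $w_0(x)=r$ and $|w_0-r|\le\delta/4$. It is real for real $\zeta$. On a smaller such disc, set
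$$\alpha_0=\zeta/\tilde h(w_0),\qquad \beta_0=\zeta/h(w_0).$$
Then $\alpha_0\beta_0=w_0$, and (3) gives $\mathbf\Omega_0=\zeta+\sigma^2\Gamma[\mathbf T(\mathbf\Omega_0)]$.

At $r$ we have $\delta\le h\le\tilde h\le C$ and $h',\tilde h'\le0$, while $w_0'(x)>0$. So $\alpha_0,\beta_0,\alpha_0',\beta_0'$ all lie in $[1/C,C]$ at $x$. By Cauchy's estimates, their real parts satisfy bounds of the same form on $\mathcal D$, if $\rho$ is a small enough constant. In particular $0<\mathrm{Im}\,\mathbf\Omega_0\le Cy$ on $\mathcal D\cap\mathbb C^+$.

To prove (ii), write $\mathbf T,\mathbf T_0$ for $\mathbf T(\mathbf\Omega),\mathbf T(\mathbf\Omega_0)$, and $\mathbf U,\mathbf U_0$ for $\mathrm{Im}\,\mathbf\Omega,\mathrm{Im}\,\mathbf\Omega_0$. The imaginary parts of the two equations are
$$\sigma^2\Gamma[\mathbf T\mathbf U\mathbf T^H]=\mathbf U-y-\mathrm{Im}\,\mathbf E\le\mathbf U,\qquad \sigma^2\Gamma[\mathbf T_0^H\mathbf U_0\mathbf T_0]=\mathbf U_0-y\le\kappa^2\mathbf U_0, \tag{4}$$
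with a constant $\kappa<1$. The second also shows that $\mathbf U_0\ge y$. Define a diagonal matrix $\mathbf Z$ by $\mathbf\Omega-\mathbf\Omega_0=\mathbf U^{1/2}\mathbf Z\mathbf U_0^{1/2}$. The difference of the two equations is
$$\mathbf U^{1/2}\mathbf Z\mathbf U_0^{1/2}=\mathbf E+\sigma^2\Gamma[\mathbf T\mathbf U^{1/2}\,\mathbf Z\,\mathbf U_0^{1/2}\mathbf T_0].$$
By Cauchy–Schwarz in each block trace and (4), the last term is bounded entrywise in modulus by $\kappa\|\mathbf Z\|\mathbf U^{1/2}\mathbf U_0^{1/2}$. Hence $(1-\kappa)\|\mathbf Z\|\le\|\mathbf E\|/y$.

Finally, $d=\|\mathbf\Omega-\mathbf\Omega_0\|$ satisfies $d\le\|\mathbf Z\|(Cy+d)$, because $\mathbf U,\mathbf U_0\le Cy+d$. If $\|\mathbf E\|\le(1-\kappa)y/2$, then $\|\mathbf Z\|\le1/2$, and $d\le2C\|\mathbf E\|/(1-\kappa)$. ∎

The observations supply two approximate solutions,
$$\hat{\mathbf\Omega}=\zeta+\sigma^2\Gamma[\mathbf G]\qquad\text{and}\qquad\bar{\mathbf\Omega}=\mathbb E\,\hat{\mathbf\Omega}.$$
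Both have imaginary part at least $y$, since $\mathrm{Im}\,\mathbf G\ge0$.

**Proposition 1** *For deterministic unit vectors $\mathbf u$, uniformly on compact subsets of $\mathbb C^+$,*
$$\mathbf u^H\big(\mathbf G-\mathbf T(\hat{\mathbf\Omega})\big)\mathbf u\to0,\qquad \big\|\Gamma[\mathbf G-\mathbf T(\hat{\mathbf\Omega})]\big\|\to0 \tag{5}$$
*in probability, and almost surely in cases (G) and (F). In case (G), moreover, for all $\zeta\in\mathbb C^+$,*
$$\big\|\Gamma[\mathbb E\mathbf G-\mathbf T(\bar{\mathbf\Omega})]\big\|\le CN^{-2}y^{-5}, \tag{6}$$
*where $C$ depends only on an upper bound for $\sigma$. Neither assumption is needed here.*

*Proof in case (G):* Let $\mathbf\Delta=\mathbb E[(\mathbf X+\sigma^2\Gamma[\mathbf G])\mathbf G]$. The expectation of $(\mathbf L+\mathbf X-\zeta)\mathbf G=\mathbf I$ can be rearranged as
$$\mathbb E\mathbf G-\mathbf T(\bar{\mathbf\Omega})=\mathbf T(\bar{\mathbf\Omega})\Big(\mathbb E\big[(\hat{\mathbf\Omega}-\bar{\mathbf\Omega})\mathbf G\big]-\mathbf\Delta\Big). \tag{7}$$
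For $i,j$ in different blocks, integration by parts gives $\mathbb E[X_{ij}G_{jk}]=-\frac{\sigma^2}N\mathbb E[G_{jj}G_{ik}]$. Summing over $j$ yields $\mathbf\Delta=0$.

Gaussian concentration [11, Theorems 5.6 and 10.17] states that a real function $F(\mathbf W)$, $\ell$-Lipschitz for the Frobenius norm and with mean or median $m$, satisfies
$$\mathbb P(|F-m|>\epsilon)\le2\exp\big(-N\epsilon^2/(\sigma\ell)^2\big). \tag{8}$$
For deterministic $\mathbf D$, the resolvent identity shows that $\mathrm{Tr}(\mathbf{DG})$ is Lipschitz with $\ell=\sqrt2\|\mathbf D\|_F/y^2$. In particular,
$$\mathbb P\big(|\mathbf u^H(\mathbf G-\mathbb E\mathbf G)\mathbf u|>\epsilon\big)\le4e^{-N\epsilon^2/C_y}\quad\text{for every unit vector }\mathbf u. \tag{9}$$

Apply (9) to $\mathbf u$ and to all coordinate vectors. By Borel–Cantelli, $\mathbf u^H(\mathbf G-\mathbb E\mathbf G)\mathbf u$ and $\|\hat{\mathbf\Omega}-\bar{\mathbf\Omega}\|$ tend to $0$ almost surely. The latter is bounded, so it also tends to $0$ in mean, and (7) tends to $0$ in norm. Since $\|\mathbf T(\hat{\mathbf\Omega})-\mathbf T(\bar{\mathbf\Omega})\|\le\|\hat{\mathbf\Omega}-\bar{\mathbf\Omega}\|/y^2$, we obtain (5) for each $\zeta$. The functions involved are holomorphic and bounded by $2/y$, hence locally equicontinuous, so the convergence is locally uniform.

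For (6), let $\mathbf P_1,\mathbf P_2$ be the projectors on the two blocks. By (7), $\frac1N\mathrm{Tr}\,\mathbf P_i(\mathbb E\mathbf G-\mathbf T(\bar{\mathbf\Omega}))$ is a sum of two covariances, each between a diagonal entry of $\hat{\mathbf\Omega}$ and a variable $\frac1N\mathrm{Tr}(\mathbf P_i\mathbf T(\bar{\mathbf\Omega})\mathbf P_j\mathbf G)$. By (8), their standard deviations are at most $C/(Ny^2)$ and $C/(Ny^3)$ respectively. ∎

The other noise laws are treated in section 5. We now come to the eigenvalue gap.

**Proposition 2** *In case (G), or under Assumption 2, there is a constant $\delta_1>0$ such that almost surely, for all large $N$,*
$$\hat\lambda_{M-K}\le t-\delta_1,\qquad \hat\lambda_{M-K+1}\ge t+\delta_1. \tag{10}$$

*Proof:* Under Assumption 2, take $\delta_1=|\mathcal J|/3$. In case (G), we switch the noise on gradually. For $s\in[0,1]$, let $\mathbf H_s=\mathbf L+s\mathbf X$, and let $x_s$ be the value of $\sqrt{\phi(r)}$ at noise level $s\sigma$. Lemma 2 and (6) apply to $\mathbf H_s$ uniformly in $s$.

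Fix $s$ and a real $a$ with $|a-x_s|\le\rho/2$, and take $y=N^{-1/5}$. At the points $\zeta=a+iy,\ a+2iy,\ a+3iy$, the bound (6) is $O(1/N)$. Lemma 2 then gives $\|\bar{\mathbf\Omega}-\mathbf\Omega_0\|=O(1/N)$, so by (3) and (6),
$$\tfrac1N\mathbb E\,\mathrm{Tr}(\mathbf H_s-\zeta)^{-1}=m_0(\zeta)+O(1/N),\qquad m_0=\alpha_0\tilde f(w_0)+\beta_0f(w_0).$$

Apply to this relation the functional
$$\Lambda(m)=y\,\mathrm{Im}\big[5m(a+iy)-4m(a+2iy)+m(a+3iy)\big].$$
The function $m_0$ is bounded and holomorphic on $\mathcal D$, and real on the real axis. Its Taylor terms of even order are therefore real at the three points, and those of orders one and three cancel. So $\Lambda(m_0)=O(y^6)=O(y/N)$. On the other hand, for real $\lambda$ and $q=(\lambda-a)^2/y^2$,
$$\Lambda\Big(\frac1{\lambda-\zeta}\Big)=\frac{120}{(q+1)(q+4)(q+9)}\ \ge\ \mathbb 1_{\{q\le1\}}.$$
Summing over the eigenvalues, we see that $d=\mathrm{dist}(a,\mathrm{spec}\,\mathbf H_s)$ satisfies $\mathbb P(d\le y)=O(y)$. Thus its median is at least $y$ for large $N$. As $d$ is $1$-Lipschitz in $\mathbf W$, (8) gives
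$$\mathbb P(d<y/2)\le2\exp\big(-N^{3/5}/(4\sigma^2)\big).$$

Take a union bound over a grid of mesh $N^{-2}$ in the variables $(s,a-x_s)$. In these variables $d$ is Lipschitz with constant $C+\|\mathbf W\|$, because $x_s^2\ge\delta^3$ is a polynomial in $s$ with bounded coefficients. Also $\|\mathbf W\|\le N$ almost surely for large $N$, because $\mathbb E\|\mathbf W\|_F^4=O(N^2)$. Hence, almost surely for large $N$, no $\mathbf H_s$ has an eigenvalue within $\rho/2$ of $x_s$.

The $M$ singular values of $\mathbf B+s\mathbf W$ are eigenvalues of $\mathbf H_s$ and are continuous in $s$, so they never cross $x_s$. At $s=0$, exactly $M-K$ of them lie below $x_0=\sqrt r$. Taking $s=1$ gives (10) with $\delta_1=\delta^{3/2}\rho/2$. ∎

**Remark:** The devices of this section come from earlier work. The proof of (6) follows the method of Haagerup and Thorbjørnsen [12], in the approximate subordination form of [13, 14]. Combining imaginary parts with Cauchy–Schwarz is a classical uniqueness argument; see [3, 15]. Bai and Silverstein [16] excluded eigenvalues by combining Stieltjes transforms at several heights, and [17] contains a recent resolvent comparison with the same purpose. Gaussian concentration is used to locate spectra in [18]. Counting eigenvalues by interpolating the noise level is the approach of [9, 13].

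## 4. CONSISTENCY OF THE SUBSPACE ESTIMATE

Let $\mathbf Q(z)=(\hat{\mathbf R}-z)^{-1}$ and
$$p(z)=1+\frac{\sigma^2}N\mathrm{Tr}\,\mathbf Q(z)=\prod_{l=1}^M\frac{\hat\mu_l-z}{\hat\lambda_l-z}. \tag{11}$$
Here, following [6], $\hat\mu_1\le\dots\le\hat\mu_M$ are the eigenvalues of $\mathrm{diag}(\hat\lambda_l)+\frac{\sigma^2}N\mathbf 1\mathbf 1^T$, and the product is the determinant formula for this rank one perturbation. They interlace: $\hat\lambda_l\le\hat\mu_l\le\hat\lambda_{l+1}$. When the $\hat\lambda_l$ are distinct, the $\hat\mu_l$ are the zeros of $p$, as in [1]. Put
$$g_l(z)=\frac{\sigma^2}N\,\frac{z+\hat\lambda_l}{(z-\hat\lambda_l)^2}+\sigma^2(1-c)\Big(\frac1{z-\hat\lambda_l}-\frac1{z-\hat\mu_l}\Big).$$
After collecting terms, the estimator of [1, (18)–(20)] reads
$$\hat\eta_{new}=\sum_{k=1}^M\hat\beta_k\,|\mathbf b^H\hat{\mathbf e}_k|^2,\qquad 
\hat\beta_k=\begin{cases}1+\sum_{l>M-K}g_l(\hat\lambda_k),&k\le M-K,\\[3pt] -\sum_{l\le M-K}g_l(\hat\lambda_k),&k>M-K.\end{cases} \tag{12}$$

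**Theorem 1** *Let Assumption 1 hold.*

*(a) In case (G), $\hat\eta_{new}-\eta\to0$ almost surely.*

*(b) For i.i.d. noise of finite variance satisfying Assumption 2, $\hat\eta_{new}-\eta\to0$ in probability, and almost surely in case (F).*

*Proof:* We show that $\hat\eta_{new}-\eta\to0$ for any realization satisfying (10), and (5) with $\mathbf u=(\mathbf b^T,0)^T$. This gives the almost sure statements. It also gives convergence in probability, since every subsequence has a further subsequence along which (5) holds almost surely.

Set $z=\zeta^2$ and $\hat w(z)=zp(z)^2-\sigma^2(1-c)p(z)$. Block inversion, as in (3), shows that $\mathbf G_{11}=\zeta\mathbf Q$ and that the two diagonal values of $\hat{\mathbf\Omega}$ are
$$\alpha=\zeta p-\sigma^2(1-c)/\zeta,\qquad \beta=\zeta p,\qquad\text{so that}\quad\alpha\beta=\hat w .$$
Both lie in $\mathbb C^+$. Therefore $p(z)\ne0$ and $\hat w(z)\notin[0,\infty)$ whenever $z\notin[0,\infty)$. Dividing the first limit in (5) by $\beta$, whose modulus is at least $y$, we get
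$$\frac{\mathbf b^H\mathbf Q(z)\mathbf b}{p(z)}-\mathbf b^H\big(\mathbf R-\hat w(z)\big)^{-1}\mathbf b\to0 \tag{13}$$
uniformly on compact subsets of $\mathbb C\setminus[0,\infty)$.

We work on the counterclockwise circle $|z|=t$. By (10), $\mathbf Q$, $p$, $p'$ and $\hat w'$ are bounded there by $C$. Fix a small $\epsilon>0$ and let $z_\epsilon=te^{2i\epsilon}$. This point and its conjugate divide the circle into a short arc through $t$ and a long arc through $-t$. Below, $N$ is large depending on $\epsilon$, while the constants in $O(\epsilon)$ depend on neither.

*Step 1: the point $z_\epsilon$.* At $\zeta=xe^{i\epsilon}$, the error $\mathbf E$ of $\hat{\mathbf\Omega}$ in Lemma 2 is $\sigma^2\Gamma[\mathbf G-\mathbf T(\hat{\mathbf\Omega})]$, which tends to $0$. Hence $\|\hat{\mathbf\Omega}-\mathbf\Omega_0\|\to0$ at this point. In particular $\alpha$ and $\beta$ lie in the open first quadrant, and
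$$\hat w(z_\epsilon)=r+O(\epsilon),\qquad \mathrm{Im}\,\hat w(z_\epsilon)>0,\qquad p(z_\epsilon)=1/h(r)+O(\epsilon). \tag{14}$$
Since $h(r)\le2$ and $p'$ is bounded, $\mathrm{Re}\,p\ge1/4$ on the short arc.

*Step 2: the integral formula of [1].* At $z=t$, interlacing and (10) make every factor of (11) with $l\ne M-K$ positive. As $p(t)>0$, it follows that $\hat\mu_{M-K}<t$. So $\hat\lambda_l$ and $\hat\mu_l$ are inside the circle for $l\le M-K$, and outside it otherwise. Moreover,
$$\frac{\hat w'}p=p+2zp'-\sigma^2(1-c)\frac{p'}p=1+\sum_{l=1}^Mg_l .$$

The rational function $g_l(z)/(z-\hat\lambda_k)$ is $O(z^{-2})$ at infinity, so its residues sum to zero. Its integral over the circle, divided by $2i\pi$, is thus $g_l(\hat\lambda_k)$ if $k\le M-K<l$, is $-g_l(\hat\lambda_k)$ if $l\le M-K<k$, and is zero otherwise. Comparison with (12) gives
$$\hat\eta_{new}=-\frac1{2i\pi}\oint_{|z|=t}\frac{\mathbf b^H\mathbf Q(z)\mathbf b}{p(z)}\,\hat w'(z)\,dz. \tag{15}$$

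*Step 3: integration.* By Step 1, the short arc contributes $O(\epsilon)$ to (15). On the long arc, (13) lets us replace $\mathbf b^H\mathbf Q\mathbf b/p$ by $\mathbf b^H(\mathbf R-\hat w)^{-1}\mathbf b$, at a cost $o(1)$.

On this arc $\lambda_k-\hat w$ avoids $(-\infty,0]$, and its values at the two ends are conjugate. The principal logarithm therefore gives the exact formula
$$-\frac1{2i\pi}\int_{\text{long arc}}\frac{\hat w'(z)\,dz}{\lambda_k-\hat w(z)}=-\frac1\pi\,\mathrm{Arg}\big(\lambda_k-\hat w(z_\epsilon)\big).$$
By (1) and (14), the right side is $1+O(\epsilon)$ if $\lambda_k=0$, and $O(\epsilon)$ if $\lambda_k>0$, uniformly in $k$. Expanding $\mathbf b$ in an eigenbasis of $\mathbf R$, we conclude that $\limsup|\hat\eta_{new}-\mathbf b^H\mathbf\Pi\mathbf b|\le C\epsilon$. Now let $\epsilon\to0$. ∎

## 5. THE NON-GAUSSIAN NOISE CASE

It remains to prove (5) outside case (G). By equicontinuity we may fix $\zeta$, and constants may now depend on it.

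*Bounded entries.* The derivation of (5) from (7) needs only $\|\mathbf\Delta\|\to0$ and (9). Let $\mathbf u$ be any unit vector and $\mathbf g=\mathbf{Gu}$.

For $\mathbf\Delta$ we use approximate integration by parts, in the manner of [19]. Take $i,j$ in different blocks and let $\xi=X_{ij}=O(N^{-1/2})$. Setting $X_{ij}=X_{ji}=0$ turns $\mathbf G,\mathbf g$ into quantities $\mathbf G^\circ,\mathbf g^\circ$ independent of $\xi$. The resolvent identity gives
$$g_j=g_j^\circ-\xi G^\circ_{ji}g_j-\bar\xi G^\circ_{jj}g_i,\qquad \|\mathbf G-\mathbf G^\circ\|\le\frac C{\sqrt N},\qquad \|\mathbf g-\mathbf g^\circ\|\le C\,\frac{|g_i|+|g_j|}{\sqrt N}.$$
Multiply the first relation by $\xi$ and replace $\mathbf g$ by $\mathbf g^\circ$ on its right side. Take expectations using independence, then restore $\mathbf G$ and $\mathbf g$. This yields
$$\Big|\mathbb E\Big[X_{ij}g_j+\frac{\sigma^2}NG_{jj}g_i\Big]\Big|\le\frac{\sigma^2}N\mathbb E|G_{ji}g_j|+\frac C{N^{3/2}}\mathbb E\big(|g_i|+|g_j|\big).$$
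Sum over $j$, using $\sum_j|G_{ji}g_j|\le C$ and $\sum_j|g_j|\le C\sqrt N$. We obtain $|(\mathbf{\Delta u})_i|\le C/N+CN^{-1/2}\mathbb E|g_i|$, and hence $\|\mathbf\Delta\|\le CN^{-1/2}$.

For (9) we use [11, Theorem 6.7]. Let $F$ be a real function of independent variables, and let $F^{(e)}$ be its value after a change of the variable $e$ alone. If $\sum_e\sup|F-F^{(e)}|^2\le\nu$ at every point, the supremum being over the new value, then $\mathbb P(|F-\mathbb EF|>\epsilon)\le2e^{-\epsilon^2/(2\nu)}$.

Changing one noise entry adds to $\mathbf X$ a matrix $\mathbf D$ of norm $O(N^{-1/2})$, supported on two positions $(i,j)$ and $(j,i)$. The new resolvent is $\mathbf G_1=\mathbf G-\mathbf{GDG}+\mathbf{GDG}_1\mathbf{DG}$. Put $a_i=|(\mathbf{Gu})_i|^2+|(\mathbf G^H\mathbf u)_i|^2$, so that $\sum_ia_i\le C$. Then
$$|\mathbf u^H(\mathbf G_1-\mathbf G)\mathbf u|^2\le C\,\frac{a_ia_j}N+C\,\frac{(a_i+a_j)^2}{N^2}.$$
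The sum over $i,j$ is at most $C/N$. Applying the inequality to the real and imaginary parts of $\mathbf u^H\mathbf{Gu}$ gives (9).

*Unbounded entries.* We truncate at a constant level $\ell$, as in [16]. Write each entry as $v=v^\flat+v^\sharp$, where $v^\flat=v$ if $|v|\le\ell$, and $v^\flat=\mathbb E[v\mid|v|>\ell]$ otherwise. Then $v^\flat$ is bounded and centred, with variance $\sigma^2-\tau^2$, where $\tau^2=\mathbb E|v^\sharp|^2\to0$ as $\ell\to\infty$.

We have just proved (5) for the noise $v^\flat$, and
$$\mathbf G-\mathbf G^\flat=-\mathbf G\mathbf X^\sharp\mathbf G^\flat,\qquad \|\mathbf T(\hat{\mathbf\Omega})-\mathbf T(\hat{\mathbf\Omega}^\flat)\|\le C\big(\|\Gamma[\mathbf G-\mathbf G^\flat]\|+\tau^2\big).$$
It thus suffices to bound $\mathbf u^H(\mathbf G-\mathbf G^\flat)\mathbf u$ and $\Gamma[\mathbf G-\mathbf G^\flat]$ by $C\tau+o(1)$, with $C$ independent of $\ell$. We need this almost surely in case (F), and in mean in general.

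In case (F), we use the theorem of Yin, Bai and Krishnaiah [20]. For an infinite real centred i.i.d. array with unit variance and finite fourth moment, the norm of the $N\times N$ corner is $(2+o(1))\sqrt N$ almost surely. Applied to the real and imaginary parts of $v^\sharp$, it gives $\limsup\|\mathbf X^\sharp\|\le4\tau$, which is enough.

In general, let $\mathcal F$ be generated by all the variables $v^\flat$ and $\mathbb 1_{\{|v|>\ell\}}$. Given $\mathcal F$, the $v^\sharp$ are independent and centred, so
$$\mathbb E\big[\|\mathbf X^\sharp\mathbf G^\flat\mathbf u\|^2\mid\mathcal F\big]\le y^{-2}\max_j\sum_i\mathbb E\big[|X^\sharp_{ij}|^2\mid\mathcal F\big].$$
Each sum is $1/N$ times a sum of at most $N$ bounded i.i.d. variables of mean $\tau^2$. By Hoeffding's inequality and a union bound, the maximum has expectation at most $\tau^2+o(1)$. Hence $\mathbb E\|(\mathbf G-\mathbf G^\flat)\mathbf u\|\le C\tau+o(1)$, uniformly in $\mathbf u$. Averaging over coordinate vectors gives the same bound for $\mathbb E\|\Gamma[\mathbf G-\mathbf G^\flat]\|$. This completes the proof of Proposition 1. ∎
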